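\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}_\uparrow}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\BS}{\mathrm{BS}}
\newcommand{\lfdr}{\mathrm{lfdr}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Sharp regret for calibration without labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Isotonic calibration turns $m$ $p$-values into forecasts of which null hypotheses are true, using an estimate $\hat\pi_0$ of the null proportion $\pi_0$. Wadekar and Soloff bounded its expected Brier regret by $\sqrt{2\pi/m}+2\E|\hat\pi_0-\pi_0|$. We show that neither term has the right order. The expected regret is at most $6m^{-2/3}+8\E(\hat\pi_0-\pi_0)^2/\pi_0$, and the bound adapts to sparsity and extends to correlated tests. We then identify both terms exactly. The first-order expansion of the regret holds for every i.i.d.\ two-groups model with continuously distributed $p$-values and every estimator $\hat\pi_0$, with no monotonicity or smoothness assumption. Finally, for known $\pi_0$ the minimax regret has order $\min\{v,(v/m^2)^{1/3}\}$, where $v=\pi_0(1-\pi_0)$, and revealing the labels would not improve this order.
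\end{abstract}

\section{Introduction}

An analyst who runs thousands of related tests can do more than separate discoveries from non-discoveries. The collection of $p$-values is informative about the chance that each individual null is true, a quantity known as the \emph{local false discovery rate} \citep{efron}. Writing $Y=1$ for a true null, it is $\lfdr(p)=\PP\{Y=1\mid p\}$. Although $Y$ is never seen, null $p$-values are uniform, so the lfdr can be estimated once the null proportion $\pi_0$ has been.

\citet{ws} treat such estimates as probability forecasts and judge them by their Brier score. They study \emph{isotonic calibration}, the forecast $\hat g$ obtained by isotonic regression on rescaled $p$-value spacings. Their main result, Theorem~4, compares $\hat g$ with the best nondecreasing forecast. For i.i.d.\ tests and any estimator $\hat\pi_0\in(0,1]$, the regret obeys
\begin{equation}\label{eq:ws}
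\E\,\Reg(\hat g)\le\sqrt{\frac{2\pi}{m}}+2\,\E|\hat\pi_0-\pi_0|.
\end{equation}
A revised version of their paper adds a deterministic form, $2\|F_m-F\|_\infty+2|\hat\pi_0-\pi_0|$, which has the same orders. The strength of \eqref{eq:ws} is that it asks nothing of the shape of the lfdr. In this paper we keep that generality and determine how large the regret actually is.

\paragraph{Our contributions.} There are three main results.
\begin{enumerate}
\item We prove a \textbf{finite-sample bound} in which $m^{-1/2}$ becomes $m^{-2/3}$ and the error in $\hat\pi_0$ is squared (Theorem~\ref{thm:finite}). It has explicit constants, improves when signals are sparse, and allows dependent and non-identically distributed tests.
\item We find the \textbf{exact first-order regret} in every i.i.d.\ two-groups model with a continuous $p$-value distribution, for every estimator $\hat\pi_0$ (Theorem~\ref{thm:exact}). The $p$-values need not even have a density.
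\item We determine the \textbf{minimax regret} for known $\pi_0$, up to universal constants, for all $m$ and $\pi_0$. We also show that no monotone calibrator avoids the squared error of estimating $\pi_0$ (Theorem~\ref{thm:minimax}).
\end{enumerate}

\paragraph{Related work.} The forecast $\hat g$ is a function of the Grenander density estimator, and its use for the lfdr goes back to \citet{broberg} and \citet{strimmer}. Apart from \citet{ws}, the closest work is Theorem~6 of \citet{sxf}. It gives the $m^{-2/3}$ asymptotics of the classification regret at one fixed cost, for a monotone density that is smooth near the optimal threshold. Those authors also note that an error in $\hat\pi_0$ smaller than $m^{-1/3}$ is negligible in their setting.

The exponent $2/3$ is the familiar one for monotone estimation. It appears in risk bounds for the Grenander estimator \citep{birge89,hore}, for isotonic regression \citep{zhang,bellec}, and for recalibration with labels \citep{li}. Under misspecification, \citet{patilea} obtains a cube-root rate in a Hellinger-type distance, and \citet{jankowski} studies pointwise limits and linear functionals. Exact constants for global errors are due to \citet{groeneboom}, \citet{kulikov} and \citet{durot}, who assume a smooth and strictly monotone target. What we add to this literature is the exact Brier regret without those assumptions, the sharp dependence on $\pi_0$, and the exact cost of an arbitrary plug-in estimate. Borrowed proof techniques are credited where they are used.

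\section{Framework: regret and dependence}

\subsection{The model and the calibrator}

Let $(p_i,Y_i)\in[0,1]\times\{0,1\}$ for $i=1,\dots,m$. Let $(p,Y)$ be drawn, independently of the data, from the average of their $m$ laws. We assume throughout that
\[
\pi_0=\PP\{Y=1\}>0,\qquad p\mid Y=1\sim\mathrm{Unif}([0,1]),\qquad\text{the cdf $F$ of $p$ is continuous.}
\]
When the pairs are i.i.d., we speak of an \emph{i.i.d.\ two-groups model}. Fixed labels, as in \citet{xiang}, are also allowed. Write $F_m$ for the empirical cdf of the $p$-values and $\nu=F_m-F$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

Let $\G$ be the set of nondecreasing maps $g:[0,1]\to[0,1]$, and put
\[
\BS(g)=\E(Y-g(p))^2,\qquad B=\min_{g\in\G}\BS(g),\qquad\Reg(g)=\BS(g)-B.
\]
The expectation is over $(p,Y)$ only, so the regret of a fitted predictor is random. The minimizer $g^*$ is the isotonized lfdr. We call $G=g^*(p)$ the \emph{oracle score}. Comparison with the constant predictor $\pi_0$ gives $B\le\pi_0(1-\pi_0)$.

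Let $\hat f_m$ be the Grenander estimator, the left derivative of the least concave majorant of $F_m$ on $[0,1]$, with $\hat f_m(0)=\hat f_m(0+)$. By Theorem~3 of \citet{ws}, isotonic calibration is
\begin{equation}\label{eq:ghat}
\hat g=\min\{\hat\pi_0/\hat f_m,\,1\},
\end{equation}
and we take this as the definition. The estimator $\hat\pi_0\in(0,1]$ may depend on the same data in any way.

\subsection{The effective number of tests}

Our finite-sample analysis uses the joint law of the $p$-values only through
\[
M(s,\delta)=\sup_{t\in[0,1]}\big\{\nu(t)-\nu(s)-\delta|F(t)-F(s)|\big\}.
\]
This is the largest amount by which sampling noise overcomes a linear penalty for moving away from $s$. We say that the $p$-values have \emph{effective size} $n>0$ if
\begin{equation}\label{eq:eff}
\E M(s,\delta)\le\frac1{n\delta}\qquad\text{for all }s\in[0,1],\ \delta>0.
\end{equation}

\begin{theorem}\label{thm:eff}
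Condition \eqref{eq:eff} holds in each of the following cases.
\begin{enumerate}
\item[(a)] The $p$-values are independent, and $n=m$. In this case we also have $\E M(s,\delta)^2\le4/(m\delta)^2$ for $\delta\le1$.
\item[(b)] The $p$-values can be split into $K$ groups, each consisting of mutually independent variables, and $n=m/K$.
\item[(c)] $p_i=\varphi_i(X_i,\xi_i)$ for measurable maps $\varphi_i$, and $n=cm/K$. Here $X\sim N(0,\Sigma)$ for a correlation matrix $\Sigma$ with largest eigenvalue at most $K$, and $X,\xi_1,\dots,\xi_m$ are independent.
\end{enumerate}
\end{theorem}

Part (b) covers independent blocks of size at most $K$ with arbitrary dependence inside each block. Part (c) covers one- and two-sided tests based on correlated $z$-scores, with $\xi_i$ as the effect size.

\section{The Brier regret of isotonic calibration}

\subsection{Finite-sample guarantee}

\begin{theorem}\label{thm:finite}
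Suppose the $p$-values have effective size $n$, and let
\[
\varepsilon_n=\min\left\{\frac3{n^{2/3}},\ \ \frac{9B^{1/3}}{n^{2/3}}+\frac{8\log(16+n\pi_0)}n\right\}.
\]
For every $(0,1]$-valued estimator $\hat\pi_0$,
\[
\E\,\Reg(\hat g)\le2\varepsilon_n+\E\min\left\{\frac{8(\hat\pi_0-\pi_0)^2}{\pi_0},\ 3|\hat\pi_0-\pi_0|\right\}.
\]
If $\hat\pi_0=\pi_0$, then $\E\,\Reg(\hat g)\le\frac43\varepsilon_n\le4n^{-2/3}$.
\end{theorem}

In the i.i.d.\ setting of \eqref{eq:ws}, this gives
\[
\E\,\Reg(\hat g)\le\frac6{m^{2/3}}+\frac8{\pi_0}\,\E(\hat\pi_0-\pi_0)^2.
\]
The second expression in $\varepsilon_n$ is better when the oracle's Brier score $B$ is small, which happens when signals are rare or easy to recognize.

The proof is in Appendix~\ref{app:finite}. The Brier regret is an average of classification regrets over a cost $\alpha\in(0,1)$. At a single cost the problem is hard when $G$ has much of its mass near $\alpha$. But $G$ has total mass one, so most costs are easy. The proof quantifies this through
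\begin{equation}\label{eq:omega}
\omega_\alpha(h)=\E\big(h-|G-\alpha|\big)_+,\qquad\text{which satisfies}\qquad\int_{\mathbb R}\omega_\alpha(h)\dd\alpha=h^2\quad(h\ge0).
\end{equation}

\subsection{Exact asymptotics}

The cdf of $G$ is monotone, so it has a derivative $q(\alpha)$ at almost every $\alpha$. Let $Z$ have Chernoff's distribution, the law of the maximizer of $W(y)-y^2$ for a two-sided standard Brownian motion $W$. Numerically, $\E Z^2\approx0.2636$ \citep{gw}. Define
\[
C_\star=2^{4/3}\,\E Z^2\int_0^1\alpha^{4/3}q(\alpha)^{1/3}\dd\alpha,
\qquad
b(a)=\E\big(\min\{aG/\pi_0,1\}-G\big)^2.
\]
The number $b(a)$ is the regret of an analyst who knows $F$ but uses $a$ in place of $\pi_0$. It is at most $(a-\pi_0)^2\,\E G^2/\pi_0^2$, with equality for $a\le\pi_0$.

\begin{theorem}\label{thm:exact}
Fix any i.i.d.\ two-groups model. There is a sequence $\gamma_m\to0$, depending only on the model, such that every $(0,1]$-valued estimator $\hat\pi_0$ satisfies
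\[
\E\left|\Reg(\hat g)-C_\star m^{-2/3}-b(\hat\pi_0)\right|\le\gamma_m\left(m^{-2/3}+\E(\hat\pi_0-\pi_0)^2\right).
\]
In particular, $m^{2/3}\Reg(\hat g)\to C_\star$ in $L_1$ whenever $\E(\hat\pi_0-\pi_0)^2=o(m^{-2/3})$. The largest value of $C_\star$ over all models is
\[
(4/3)^{2/3}\,\E Z^2\approx0.319,
\]
and it is attained at $\pi_0=3/4$, $F(t)=t^{3/4}$.
\end{theorem}

To first order, the two sources of error therefore add, even if $\hat\pi_0$ and $\hat f_m$ are computed from the same data. Violations of monotonicity carry no extra cost at this order, since $C_\star$ depends on the model only through the law of $G$. With $\pi_0$ known, the expected regret is $o(m^{-2/3})$ if and only if that law is singular with respect to Lebesgue measure.

We prove Theorem~\ref{thm:exact} in Appendix~\ref{app:exact}. Smoothness assumptions are avoided by expanding a convex conjugate of $F$, which is twice differentiable almost everywhere however rough $F$ is. A maximal function then justifies integrating the local limits. The strategy is analogous to the one used by \citet{schutt} for random polytopes in arbitrary convex bodies.

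\subsection{Minimax optimality}

A \emph{calibrator} is any $\G$-valued function of the $p$-values.

\begin{theorem}\label{thm:minimax}
Consider i.i.d.\ two-groups models.
\begin{enumerate}
\item[(a)] Fix $m\ge1$ and $\pi_0\in(0,1)$, and put $v=\pi_0(1-\pi_0)$. Then
\[
c\min\{v,(v/m^2)^{1/3}\}\le\inf_{\tilde g}\sup\E\,\Reg(\tilde g)\le C\min\{v,(v/m^2)^{1/3}\},
\]
where the infimum is over calibrators and the supremum is over models with null proportion $\pi_0$. The lower bound persists if $F$ has a nonincreasing density and $\tilde g$ may also use $Y_1,\dots,Y_m$.
\item[(b)] For every model and every calibrator $\tilde g$, the estimator $\tilde\pi_0=m^{-1}\sum_i\tilde g(p_i)$ satisfies
\[
\E\,\Reg(\tilde g)\ge\tfrac12\E(\tilde\pi_0-\pi_0)^2-1/m.
\]
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:finite}, isotonic calibration with known $\pi_0$ attains the rate in (a) whenever $m\pi_0\ge1$ and $m(1-\pi_0)\ge\log^3(em)$. For still sparser signals, the proof in Appendix~\ref{app:minimax} uses a constrained variant or a constant predictor. Part (b) says that every accurate calibrator contains an accurate estimator of $\pi_0$. A mean squared error term is thus a feature of the problem, whichever calibrator is used.

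\subsection{From Brier regret to decisions at a fixed cost}

Rejecting when $g(p)\le\alpha$ has weighted classification risk
\[
\mathcal R_\alpha(g)=\alpha\,\PP\{g(p)>\alpha,Y=0\}+(1-\alpha)\,\PP\{g(p)\le\alpha,Y=1\}.
\]
Theorem~5 of \citet{ws} bounds the excess of this risk at the same orders as \eqref{eq:ws}. Let $L_\alpha=\sup_{h>0}\omega_\alpha(h)/h^2$. Finiteness of $L_\alpha$ is a margin condition in the sense of \citet{mt}.

\begin{theorem}\label{thm:fixed}
In every model, $L_\alpha<\infty$ for almost every $\alpha\in(0,1)$. For such $\alpha$, if the $p$-values have effective size $n$, then
\[
\E\mathcal R_\alpha(\hat g)-\inf_{g\in\G}\mathcal R_\alpha(g)\le\frac{6L_\alpha^{1/3}\alpha^{4/3}}{n^{2/3}}+\frac{8L_\alpha}{\pi_0^2}\,\E(\hat\pi_0-\pi_0)^2.
\]
In an i.i.d.\ two-groups model with $\hat\pi_0=\pi_0$, the left side multiplied by $m^{2/3}$ tends to $(2\alpha^4q(\alpha))^{1/3}\,\E Z^2$ for almost every $\alpha$.
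\end{theorem}

The last assertion extends the limit of \citet{sxf} to arbitrary models, at almost every cost.

\section{Examples}

Both examples concern i.i.d.\ tests.

\paragraph{Sparse signals.} Let $1-\pi_0=m^{-\beta}$ with $0<\beta<1$, and use the conservative value $\hat\pi_0=1$. The bound \eqref{eq:ws} has order $m^{-1/2}+m^{-\beta}$, while Theorem~\ref{thm:finite} gives $m^{-(2+\beta)/3}+m^{-2\beta}$. For $\beta\ge2/5$ this matches Theorem~\ref{thm:minimax}(a). In that range, an analyst who makes no attempt to estimate $\pi_0$ has the same worst-case rate as one who is told $\pi_0$ and all the labels.

\paragraph{An estimated null proportion.} Suppose that $\PP\{p>1-x,Y=0\}=O(x^{1+\lambda})$ as $x\downarrow0$. Take the estimator of \citet{storey}, truncated at one:
\[
\hat\pi_0=\min\left\{1,\frac{1+\#\{i:p_i>1-x\}}{mx}\right\}.
\]
For $mx\ge1$, the binomial mean and variance give $\E(\hat\pi_0-\pi_0)^2=O(x^{2\lambda}+1/(mx))$. If $\lambda=1$ and $x=m^{-1/3}$, the expected regret is $O(m^{-2/3})$, whereas \eqref{eq:ws} yields $O(m^{-1/3})$. If $\lambda>1$ and $x=m^{-1/3}\log m$, then $m^{2/3}\Reg(\hat g)\to C_\star$. All the simulation models of \citet{ws}, including the nonmonotone ones, have $\lambda=1.3$.

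\section{Discussion}

To first order, the Brier regret of isotonic calibration is a deterministic multiple of $m^{-2/3}$ plus the population cost of using the wrong null proportion. This description needs no assumption on the shape of the alternative. In the worst case, the absence of labels affects the rate only through the need to learn $\pi_0$.

\paragraph{Limitations and future directions.} The numerical constants in Theorem~\ref{thm:finite} are not optimal; for instance, $6m^{-2/3}$ falls below $\sqrt{2\pi/m}$ only from $m=189$ onward. The value $0.319$ is the largest limit over fixed models, and we do not claim that it is a minimax constant. Our exact asymptotics require i.i.d.\ tests, and it would be useful to know how correlation changes $C_\star$. Finally, $\pi_0$ is not identifiable in general, so making the second term small requires an assumption such as those in Section~4.

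\appendix
\section{Proofs of technical results}

\subsection{Thresholds and convex duality}

For $\alpha\in\mathbb R$ and $t\in[0,1]$, define
\[
\Psi(\alpha)=\max_{s\in[0,1]}\{\alpha F(s)-\pi_0s\},\qquad D_\alpha(t)=\Psi(\alpha)-\alpha F(t)+\pi_0t\ge0.
\]
Let $\tau_\alpha$ be the largest maximizer, and put $u_\alpha=F(\tau_\alpha)$. For $g\in\G$, let $t_g(\alpha)=\sup\{t:g(t)\le\alpha\}$, with $\sup\emptyset=0$. We repeatedly use that $F(t)-\pi_0t=\PP\{p\le t,Y=0\}$ is nondecreasing. In particular, $F$ is a bijection of $[0,1]$.

The first lemma collects standard facts, among them the representation of \citet{schervish} and the calibration property of \citet{brunk}.

\begin{lemma}\label{lem:pop}
We have $\PP\{G\le\alpha\}=u_\alpha$, $\Psi(\alpha)=\E(\alpha-G)_+$ and $\E[Y\mid G]=G$. Hence $\E G=\pi_0$ and $B=\E[G(1-G)]$. For $g\in\G$ and $\alpha\in(0,1)$, the excess risk $\mathcal R_\alpha(g)-\inf_{\G}\mathcal R_\alpha$ equals $D_\alpha(t_g(\alpha))$, and
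\begin{equation}\label{eq:reg}
\Reg(g)=2\int_0^1D_\alpha(t_g(\alpha))\dd\alpha\ \ge\ \int(g-g^*)^2\dd F\ \ge\ \pi_0\int_0^1(g-g^*)^2\dd t.
\end{equation}
\end{lemma}

\begin{proof}
If $t>t'$ and $t$ does at least as well as $t'$ in the problem defining $\Psi(\alpha)$, the same holds at every larger $\alpha$. So $\tau_\alpha$ is nondecreasing. It is right-continuous, since a limit of maximizers is a maximizer. It equals $0$ for $\alpha\le0$ and $1$ for $\alpha\ge1$. Set $g^*(t)=\min\{\alpha\ge0:\tau_\alpha\ge t\}$. For $\alpha\ge0$ we then have $g^*(t)\le\alpha$ if and only if $t\le\tau_\alpha$.

Direct calculation gives
\[
\mathcal R_\alpha(g)=\alpha(1-\pi_0)+\pi_0t_g(\alpha)-\alpha F(t_g(\alpha)),\qquad\BS(g)=2\int_0^1\mathcal R_\alpha(g)\dd\alpha.
\]
Thus $g^*$ minimizes every $\mathcal R_\alpha$, and hence $\BS$, which proves both excess risk formulas. The first inequality in \eqref{eq:reg} holds because $\BS$ is quadratic with leading term $\int g^2\dd F$ and $g^*$ minimizes it over a convex set. The second holds because $\mathrm dF\ge\pi_0\dd t$.

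By construction $\PP\{G\le\alpha\}=u_\alpha$. This number is a subgradient of the convex function $\Psi$ at $\alpha$, and $\Psi(0)=0$, so $\Psi(\alpha)=\E(\alpha-G)_+$. Finally,
\[
\E[Y1\{G\le\alpha\}]=\pi_0\tau_\alpha=\alpha u_\alpha-\Psi(\alpha)=\E[G1\{G\le\alpha\}]
\]
for all $\alpha$, so $\E[Y\mid G]=G$.
\end{proof}

For $h\in\mathbb R$, let $\zeta_\alpha(h)=\Psi(\alpha+h)-\Psi(\alpha)-hu_\alpha\ge0$. The definitions give
\begin{equation}\label{eq:shift}
D_\alpha(t)=D_{\alpha+h}(t)+h\,(F(t)-u_\alpha)-\zeta_\alpha(h).
\end{equation}
For $h\ge0$, Lemma~\ref{lem:pop} gives $\zeta_\alpha(h)+\zeta_\alpha(-h)=\omega_\alpha(h)$. Applying \eqref{eq:shift} with $\pm h$ therefore yields
\begin{equation}\label{eq:margin}
D_\alpha(t)\ge h\,|F(t)-u_\alpha|-\omega_\alpha(h).
\end{equation}
For $\alpha>0$ we introduce an offset supremum, in the spirit of \citet{liang}:
\[
S_\alpha=\sup_t\left\{\alpha\big(\nu(t)-\nu(\tau_\alpha)\big)-\tfrac14D_\alpha(t)\right\}\ge0.
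\]
By \eqref{eq:margin} and \eqref{eq:eff}, for every $h>0$,
\begin{equation}\label{eq:S}
S_\alpha\le\alpha M\Big(\tau_\alpha,\frac h{4\alpha}\Big)+\frac{\omega_\alpha(h)}4,
\qquad
\E S_\alpha\le\frac{4\alpha^2}{nh}+\frac{\omega_\alpha(h)}4.
\end{equation}

Let $\Delta=\hat\pi_0-\pi_0$, and write $T_\alpha=t_{\hat g}(\alpha)$ for $\alpha\in(0,1)$. By \eqref{eq:ghat}, $T_\alpha=\sup\{t:\hat f_m(t)\ge\hat\pi_0/\alpha\}$. This is the largest maximizer of $\alpha F_m(t)-\hat\pi_0t$, by the switch relation for least concave majorants \citep{groeneboom,sxf}. Comparing $T_\alpha$ with $\tau_\alpha$ in that criterion gives
\begin{equation}\label{eq:compare}
D_\alpha(T_\alpha)\le\alpha\big(\nu(T_\alpha)-\nu(\tau_\alpha)\big)+\Delta(\tau_\alpha-T_\alpha),
\end{equation}
and consequently
\begin{equation}\label{eq:basic}
\tfrac34D_\alpha(T_\alpha)\le S_\alpha+\Delta(\tau_\alpha-T_\alpha).
\end{equation}

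\subsection{Proof of Theorem~\ref{thm:eff}}

\begin{proof}[Proof of (a)]
We compare the sample with a Poisson process, by a convex ordering argument of a standard type \citep{ms}. Let $[x]$ denote a unit mass at $x$, and let $\Lambda$ be the sum of the laws of the $p_i$. For a finite counting measure $\mu$, put
\[
\phi_\pm(\mu)=\sup_I\{\pm(\mu(I)-\Lambda(I))-\delta\Lambda(I)\}\ge0.
\]
Here $I$ ranges over $(s,t]$ with $t\ge s$ for $\phi_+$, and over $(t,s]$ with $t\le s$ for $\phi_-$. Then $mM(s,\delta)=\max\{\phi_+(\mu),\phi_-(\mu)\}$ at $\mu=\sum_i[p_i]$.

Let $\phi$ be either functional. Any two of its intervals $I,I'$ are nested, so $\{I\cap I',I\cup I'\}=\{I,I'\}$. Also,
\[
1_{I\cap I'}(x)+1_{I\cap I'}(y)\le1_I(x)+1_{I'}(y)\le1_{I\cup I'}(x)+1_{I\cup I'}(y).
\]
Using the right inequality for $\phi_+$ and the left one for $\phi_-$, we obtain
\begin{equation}\label{eq:super}
\phi(\mu+[x])+\phi(\mu+[y])\le\phi(\mu)+\phi(\mu+[x]+[y]).
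\end{equation}
Since $\phi$ is monotone in $\mu$, both terms on the left lie between the two terms on the right. Hence \eqref{eq:super} also holds for $\chi\circ\phi$ when $\chi$ is convex and nondecreasing on $[0,\infty)$. We use $\chi(z)=z$ and $\chi(z)=z^2$.

For i.i.d.\ copies $x_1,x_2,\dots$ of $p_i$, the sequence $a_j=\E\chi(\phi(\mu+\sum_{l\le j}[x_l]))$ is therefore convex in $j$. By Jensen's inequality, $a_1\le\E a_J$ for $J\sim\mathrm{Poisson}(1)$. Replace each $p_i$ in turn by a Poisson number of copies, conditioning on the other points. The expectation of $\chi\circ\phi$ can only increase, and the result is a Poisson process with the atomless mean measure $\Lambda$. After a time change,
\[
\E\chi(\phi_\pm)\le\E\chi(V_\pm),\qquad V_\pm=\sup_{y\ge0}\{\pm(N(y)-y)-\delta y\},
\]
where $N$ is a unit-rate Poisson process.

The inequality of \citet{kingman} states that a random walk started at zero, whose i.i.d.\ steps have mean $-a<0$ and variance $\sigma^2$, has expected supremum at most $\sigma^2/(2a)$. Applying it on dyadic grids and refining the grid gives $\E V_\pm\le1/(2\delta)$. This proves \eqref{eq:eff} with $n=m$.

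For $\delta\le1$ we have $e^{\pm\delta}-1\mp\delta\le\delta^2$, so $\exp\{\pm\delta(N(y)-y)-\delta^2y\}$ is a supermartingale. Its maximal inequality gives $\PP\{V_\pm>z\}\le e^{-\delta z}$. Thus $\E V_\pm^2\le2/\delta^2$, and the second moment bound follows.
\end{proof}

\begin{proof}[Proof of (b)]
We split the sum into groups, as in \citet{janson}. The variable $mM(s,\delta)$ is at most the sum of the corresponding unnormalized suprema for the $K$ groups, each formed with its own mean measure. By the proof of (a), each has expectation at most $1/\delta$.
\end{proof}

\begin{proof}[Proof of (c)]
Theorem~1 of \citet{cdp} states, in this setting, that
\[
\E\prod_i\psi_i(X_i)\le\prod_i\big(\E\psi_i(X_i)^K\big)^{1/K}
\]
for nonnegative measurable $\psi_i$. The same holds with $p_i$ in place of $X_i$: integrate out each $\xi_i$ and use Jensen's inequality, noting that $K\ge1$.

Put $k=m/K$, and regard $F$, $F_m$ and $\nu$ as measures. Let $I$ be an interval with $F(I)=x>0$, and let $U=k\nu(I)$. Taking $\psi_i=\exp(\theta1_I/K)$ gives
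\[
\E e^{\theta U}\le\exp\{kx(e^\theta-1-\theta)\}\le e^{kx\theta^2}\qquad(|\theta|\le1).
\]
Since $z^4/24\le\cosh z-1$, the choice $\theta=\min\{1,(kx)^{-1/2}\}$ yields
\begin{equation}\label{eq:four}
\E\nu(I)^4\le C(x^2/k^2+x/k^3).
\end{equation}

Let $H(x)=\sup\{|\nu(t)-\nu(s)|:|F(t)-F(s)|\le x\}$. We show by dyadic chaining that $\E H(x)^4$ obeys the same bound. It suffices to treat one side of $s$, and an interval $I$ of mass $x$ on that side. Any intervals $I''\subset I'$ satisfy $|\nu(I'')|\le|\nu(I')|+F(I')$. For $x\le1/k$ this gives the claim, because $x^4\le x/k^3$.

For $x>1/k$, choose $J$ with $1/k\le2^{-J}x<2/k$. Let $H_j$ be the largest value of $|\nu|$ on the $2^j$ equal-mass subintervals of $I$. The supremum is at most $2\sum_{j=0}^JH_j+2/k$. By \eqref{eq:four}, $\|H_j\|_4\le C2^{-j/4}\sqrt{x/k}$ for $j\le J$. Summing over $j$ proves the claim.

Now put $x_0=1/(k\delta\min\{1,\delta\})$. We have
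\[
M(s,\delta)\le H(x_0)+\sum_{j\ge0}\big(H(2^{j+1}x_0)-\delta2^jx_0\big)_+.
\]
If $\delta\ge1$, then $\E H(x_0)\le Cx_0$, since $|\nu|\le F_m+F$. If $\delta<1$, then $\E H(x_0)\le C\sqrt{x_0/k}$ by the claim. In both cases $\E H(x_0)\le C/(k\delta)$. Since $(y-z)_+\le y^4/z^3$ for $y\ge0$ and $z>0$, the expectation of the sum is at most
\[
C\sum_{j\ge0}\left(\frac{2^{-j}}{k^2\delta^3x_0}+\frac{4^{-j}}{k^3\delta^3x_0^2}\right)\le\frac C{k\delta}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

\begin{lemma}\label{lem:int}
Under \eqref{eq:eff}, the variable $S=2\int_0^1S_\alpha\dd\alpha$ satisfies $\E S\le\varepsilon_n$. Moreover, for $0<\eta\le1/4$,
\begin{equation}\label{eq:trunc}
2\int_0^{1-\eta}\E S_\alpha\dd\alpha\le\frac{9B^{1/3}}{n^{2/3}}+\frac{16\log(1/\eta)-12}n.
\end{equation}
\end{lemma}

\begin{proof}
With $h$ constant, \eqref{eq:S} and \eqref{eq:omega} give $\E S\le8/(3nh)+h^2/2$. At $h^3=8/(3n)$ this equals $6(3n)^{-2/3}\le3n^{-2/3}$.

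For \eqref{eq:trunc}, let $w(\alpha)=\alpha(1-\alpha)$, fix $a>0$, and take $h(\alpha)=\min\{a\sqrt{w(\alpha)},\,w(\alpha)/2\}$. Let $z\in[0,1]$. Since $w$ is $1$-Lipschitz, $|z-\alpha|<h(\alpha)$ implies $w(\alpha)\le2w(z)$, and so $h(\alpha)\le a\sqrt{2w(z)}$. Therefore
\[
\int_0^1\big(h(\alpha)-|z-\alpha|\big)_+\dd\alpha\le2a^2w(z).
\]
Setting $z=G$ and using $\E w(G)=B$ gives $\int_0^1\omega_\alpha(h(\alpha))\dd\alpha\le2a^2B$. Also,
\[
\int_0^{1-\eta}\frac{\alpha^2}{h(\alpha)}\dd\alpha
\le\frac1a\int_0^1\frac{\alpha^{3/2}}{\sqrt{1-\alpha}}\dd\alpha+2\int_0^{1-\eta}\frac\alpha{1-\alpha}\dd\alpha
\le\frac{3\pi}{8a}+2\log\frac1\eta-\frac32.
\]
By \eqref{eq:S}, the left side of \eqref{eq:trunc} is at most
\[
\frac{3\pi}{na}+a^2B+\frac{16\log(1/\eta)-12}n.
\]
The infimum over $a$ of the first two terms is $3(3\pi/2)^{2/3}B^{1/3}n^{-2/3}$, and $3(3\pi/2)^{2/3}<9$.

It remains to treat $\alpha\in(1-\eta,1)$, where we take $h=\eta$. Markov's inequality gives $\omega_\alpha(\eta)\le\eta\,\PP\{G>1/2\}\le2\eta\pi_0$. Thus $2\int_{1-\eta}^1\E S_\alpha\dd\alpha\le8/n+\eta^2\pi_0$. With $\eta=(16+n\pi_0)^{-1/2}$ this is at most $9/n$. Adding \eqref{eq:trunc} gives the second bound in $\varepsilon_n$.
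\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Write $R=\Reg(\hat g)$. By Fubini's theorem, $\int_0^1(\tau_\alpha-T_\alpha)\dd\alpha=\int_0^1(\hat g-g^*)\dd t$. By \eqref{eq:reg}, this has absolute value at most $\min\{1,\sqrt{R/\pi_0}\}$. Integrating \eqref{eq:basic} gives the pathwise bound
\[
\tfrac34R\le S+2|\Delta|\min\{1,\sqrt{R/\pi_0}\}.
\]
Hence $R\le\frac43S+\frac83|\Delta|$. Since $2|\Delta|\sqrt{R/\pi_0}\le R/4+4\Delta^2/\pi_0$, we also have $R\le2S+8\Delta^2/\pi_0$. Take the smaller bound, then take expectations and apply Lemma~\ref{lem:int}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

The data are now i.i.d. For $\alpha>0$, let $\hat\tau_\alpha$ be the largest maximizer of $\alpha F_m(t)-\pi_0t$ on $[0,1]$. Put
\[
r_\alpha=D_\alpha(\hat\tau_\alpha),\qquad X_m(\alpha)=m^{2/3}r_\alpha,\qquad\kappa=\|\nu\|_\infty.
\]
The comparison \eqref{eq:compare} with $\Delta=0$ is valid for every $\alpha>0$, so
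\begin{equation}\label{eq:r}
r_\alpha\le\tfrac43S_\alpha,\qquad r_\alpha\le2\alpha\kappa.
\end{equation}
The inequality $\PP\{\kappa>z\}\le2e^{-2mz^2}$ of \citet{massart} gives $\E\kappa^2\le1/m$.

We need three lemmas: a moment bound, a local limit theorem, and a deterministic decomposition that isolates $\hat\pi_0$.

\begin{lemma}\label{lem:ui}
For $\alpha\in(0,2)$ we have $\E X_m(\alpha)^2\le C(1+L_\alpha)^{2/3}$. Moreover, $\int_0^2(1+L_\alpha)^{2/3}\dd\alpha\le C$.
\end{lemma}

\begin{proof}
If $L_\alpha<\infty$, take $h=\alpha(m(1+L_\alpha))^{-1/3}$, so that $h/(4\alpha)\le1$. By \eqref{eq:S} and Theorem~\ref{thm:eff}(a),
\[
\|S_\alpha\|_2\le\frac{8\alpha^2}{mh}+\frac{L_\alpha h^2}4\le17(1+L_\alpha)^{1/3}m^{-2/3}.
\]
The first claim follows from \eqref{eq:r}. Next, $\omega_\alpha(h)=\int_0^h\PP\{|G-\alpha|<x\}\dd x$, so
\[
L_\alpha\le\sup_{x>0}\frac{\PP\{|G-\alpha|<x\}}{2x}.
\]
The right side is the Hardy--Littlewood maximal function of a probability measure. By the weak-type inequality, it exceeds $z$ on a set of Lebesgue measure at most $C/z$. Its $2/3$ power therefore has integral at most $C$ over $(0,2)$.
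\end{proof}

\begin{lemma}\label{lem:local}
If the cdf of $G$ has a finite derivative $q(\alpha)$ at $\alpha\in(0,1)$, then
\[
X_m(\alpha)\xrightarrow{d}(2\alpha^4q(\alpha))^{1/3}Z^2.
\]
At two distinct such points the convergence is joint, and the limits are independent.
\end{lemma}

\begin{proof}
Write $q=q(\alpha)$ and $\sigma=m^{-1/3}$. As $h\to0$,
\[
\zeta_\alpha(h)=\int_0^h(u_{\alpha+x}-u_\alpha)\dd x=\tfrac12qh^2+o(h^2),\qquad\omega_\alpha(|h|)=qh^2+o(h^2).
\]
If $q=0$, then \eqref{eq:S} with $h=a\sigma$ gives $\limsup m^{2/3}\E S_\alpha\le4\alpha^2/a$ for every $a>0$. Hence $X_m(\alpha)\to0$ in $L_1$.

Suppose $q>0$, so that $0<u_\alpha<1$. Let $t_m(y)=F^{-1}(u_\alpha+\sigma y)$, with the argument clipped to $[0,1]$, and set
\[
W_m(y)=\frac{\nu(t_m(y))-\nu(\tau_\alpha)}{\sigma^2},\qquad
d_m(y)=\frac{D_\alpha(t_m(y))}{\sigma^2},\qquad
\hat y_m=\frac{F(\hat\tau_\alpha)-u_\alpha}\sigma.
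\]
Then $\hat y_m$ maximizes $\alpha W_m-d_m$, and $X_m(\alpha)=d_m(\hat y_m)$. The variables $F(p_i)$ are i.i.d.\ uniform, so $W_m$ is the local uniform empirical process at $u_\alpha$. It converges weakly, in the topology of uniform convergence on compacts, to a two-sided standard Brownian motion $W$ \citep{kp,vw}.

The drift $d_m$ need not converge pointwise. The following two properties suffice.
\begin{enumerate}
\item[(i)] If $y_m\to y$, then $\liminf d_m(y_m)\ge y^2/(2q)$.
\item[(ii)] For every $y$ there is a deterministic sequence $y_m\to y$ with $d_m(y_m)\to y^2/(2q)$.
\end{enumerate}
To prove them, take $h=\sigma y/q$ in \eqref{eq:shift}. This gives
\[
d_m(y_m)=\sigma^{-2}D_{\alpha+h}(t_m(y_m))+\frac{yy_m}q-\frac{y^2}{2q}+o(1).
\]
The first term is nonnegative, which proves (i). It vanishes for $y_m=(u_{\alpha+h}-u_\alpha)/\sigma$, which tends to $y$. This proves (ii).

By \eqref{eq:r} and \eqref{eq:S} with $h=\sigma$, the sequence $X_m(\alpha)$ is tight. So is $\hat y_m$, because \eqref{eq:margin} gives $|\hat y_m|\le X_m(\alpha)+\sigma^{-2}\omega_\alpha(\sigma)$. Every subsequence thus has a further subsequence along which $(W_m,\hat y_m,X_m(\alpha))$ converges in law to some $(W,\hat y,X)$. By Skorokhod's representation we may take this convergence to be almost sure, with $W_m\to W$ locally uniformly.

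Property (i), the optimality of $\hat y_m$, and property (ii) give
\[
\alpha W(\hat y)-\frac{\hat y^2}{2q}\ \ge\ \alpha W(\hat y)-X\ \ge\ \alpha W(y)-\frac{y^2}{2q}
\]
for all rational $y$, and hence for all $y$. So $\hat y$ is the almost surely unique maximizer of the right side. Taking $y=\hat y$ shows that $X=\hat y^2/(2q)$. By Brownian scaling, $\hat y$ has the law of $(2q\alpha)^{2/3}Z$, which gives the stated limit.

Joint convergence at $\alpha\ne\alpha'$ is immediate if either derivative vanishes. Otherwise $u_\alpha\ne u_{\alpha'}$. On compact sets of $y$, the two local processes then eventually count points in disjoint intervals, and their cross-covariances are $O(\sigma)$. By the multivariate Lindeberg theorem and marginal tightness, they converge jointly to independent Brownian motions. The preceding argument applies to the pair.
\end{proof}

\begin{lemma}\label{lem:plug}
Let $\rho=\hat\pi_0/\pi_0$ and $A(\rho)=2\rho^2\int_0^{1/\rho}r_\beta\dd\beta$. Then $0\le A(\rho)\le2\kappa$, and
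\[
|\Reg(\hat g)-b(\hat\pi_0)-A(\rho)|\le8\kappa\,|\rho-1|.
\]
\end{lemma}

\begin{proof}
The bound on $A$ follows from \eqref{eq:r}. Let $\beta=\alpha/\rho$, so that $T_\alpha=\hat\tau_\beta$. The predictor $\min\{\rho g^*,1\}$ has threshold $\tau_\beta$ at level $\alpha\in(0,1)$. Its regret is $b(\hat\pi_0)$, because $\E[Y\mid G]=G$. From the definition of $D$,
\[
D_\alpha(\hat\tau_\beta)-D_\alpha(\tau_\beta)=\rho\,r_\beta+(1-\rho)\pi_0(\hat\tau_\beta-\tau_\beta).
\]
Integrating over $\alpha$ and using \eqref{eq:reg}, we obtain the identity
\[
\Reg(\hat g)-b(\hat\pi_0)=A(\rho)+2\rho(1-\rho)J(1/\rho),\qquad J(x)=\pi_0\int_0^x(\hat\tau_\beta-\tau_\beta)\dd\beta.
\]
It remains to show that $|J(x)|\le4\kappa x$.

Let $\hat\Psi(\beta)=\max_t\{\beta F_m(t)-\pi_0t\}$ and $e=\hat\Psi-\Psi$. The function $e$ is Lipschitz, and $|e(\beta)|\le\beta\kappa$. For almost every $\beta$ we have $\hat\Psi'(\beta)=F_m(\hat\tau_\beta)$ and $\Psi'(\beta)=F(\tau_\beta)$. Hence $\pi_0(\hat\tau_\beta-\tau_\beta)=\beta e'(\beta)-e(\beta)$. Integration by parts gives
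\[
|J(x)|=\Big|xe(x)-2\int_0^xe(\beta)\dd\beta\Big|\le2\kappa x^2,
\]
which suffices for $x\le2$. For $\beta\ge2$ we have $\tau_\beta=1$ and $\hat\tau_\beta\ge\hat\tau_2$, so
\[
\pi_0(1-\hat\tau_\beta)\le\pi_0(1-\hat\tau_2)\le2(1-F(\hat\tau_2))-\pi_0(1-\hat\tau_2)=r_2\le4\kappa.
\]
Thus $|J(x)|\le8\kappa+4\kappa(x-2)=4\kappa x$ for $x\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We first show that
\begin{equation}\label{eq:lln}
m^{2/3}A(1)=2\int_0^1X_m(\alpha)\dd\alpha\longrightarrow C_\star\quad\text{in }L_1.
\end{equation}
Fix $a>0$. By Lemma~\ref{lem:local} and bounded convergence, the mean of $2\int_0^1\min\{X_m(\alpha),a\}\dd\alpha$ tends to
\[
2\int_0^1\E\min\{(2\alpha^4q(\alpha))^{1/3}Z^2,a\}\dd\alpha.
\]
Its variance tends to zero, being a double integral of bounded covariances that vanish in the limit at almost every pair of points. By Lemma~\ref{lem:ui}, truncation at $a$ changes the integral by at most $C/a$ in $L_1$, uniformly in $m$. Letting $a\to\infty$ proves \eqref{eq:lln}.

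Next we compare $A(\rho)$ with $A(1)$. Let $0<\eta\le1/2$. On the event $|\rho-1|\le\eta$,
\[
|A(\rho)-A(1)|\le6\eta\int_0^2r_\beta\dd\beta+2\int_{1-2\eta}^{1+2\eta}r_\beta\dd\beta.
\]
By Lemma~\ref{lem:ui} and the Cauchy--Schwarz inequality, the right side has expectation at most $C\sqrt\eta\,m^{-2/3}$. Off this event, $|A(\rho)-A(1)|\le2\kappa\le2\kappa|\rho-1|/\eta$. Lemma~\ref{lem:plug} and $\E\kappa^2\le1/m$ now give
\[
\E|\Reg(\hat g)-b(\hat\pi_0)-A(1)|\le C\sqrt\eta\,m^{-2/3}+(8+2/\eta)\,m^{-1/2}\|\rho-1\|_2.
\]
Use $m^{-1/2}z\le m^{-1/6}(m^{-2/3}+z^2)$ and take $\eta=m^{-1/9}/2$. The right side is then at most
\[
Cm^{-1/18}\big(m^{-2/3}+\E\Delta^2/\pi_0^2\big).
\]
Since $A(1)$ does not involve $\hat\pi_0$, this and \eqref{eq:lln} prove the expansion. The $L_1$ limit follows because $b(\hat\pi_0)\le\Delta^2/\pi_0^2$.

Finally, $\int_0^1q\le1$, so H\"older's inequality gives $\int_0^1\alpha^{4/3}q(\alpha)^{1/3}\dd\alpha\le3^{-2/3}$, with equality for $q(\alpha)=3\alpha^2$. The cdf $F(t)=t^{3/4}$ has density at least $3/4$, so it defines a two-groups model with $\pi_0=3/4$. In that model $G=p^{1/4}$ has density $3\alpha^2$.
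\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\begin{proof}[Proof of the lower bound in (a)]
We use Assouad's method with a staircase construction of the kind in \citet{birge87}. Put $\ell=(1-\pi_0)/4$ and $k=\lceil(mv)^{1/3}/2\rceil$. Divide $(\ell,2\ell]$ into equal consecutive cells $I_1,\dots,I_k$.

For $\theta\in\{0,1\}^k$, define the density $s_\theta$ of the measure $\PP\{p\in\cdot\,,Y=0\}$ as follows. It equals $4-3\pi_0/2$ on $[0,\ell]$ and zero on $(2\ell,1]$. On $I_j$ it equals
\[
\pi_0\left(2-\frac{j-1/2}k\pm\frac{\theta_j}{2k}\right),
\]
with the plus sign on the left half of the cell and the minus sign on the right half. Then $s_\theta$ is nonincreasing and integrates to $4\ell=1-\pi_0$. The marginal density $f_\theta=\pi_0+s_\theta$ lies in $[2\pi_0,3\pi_0]$ on the cells. Since $\lfdr_\theta=\pi_0/f_\theta$ belongs to $\G$,
\[
\Reg_\theta(g)=\int(g-\lfdr_\theta)^2f_\theta\dd t\ge\sum_{j=1}^kQ_j(g,\theta_j),\qquad Q_j(g,\theta_j)=2\pi_0\int_{I_j}(g-\lfdr_\theta)^2\dd t.
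\]
Flipping $\theta_j$ changes $\lfdr_\theta$ by at least $1/(18k)$ throughout $I_j$. Hence, for every $g$,
\[
Q_j(g,0)+Q_j(g,1)\ge\frac{\pi_0\ell}k\cdot\frac1{(18k)^2}=\frac v{1296k^3}.
\]

The $\chi^2$ divergence between the two laws of one labeled pair is at most
\[
\frac\ell k\cdot\frac{(\pi_0/(2k))^2}{\pi_0}=\frac v{16k^3}.
\]
The Kullback--Leibler divergence between the labeled samples is thus at most $mv/(16k^3)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The average of $\E_\theta Q_j(\tilde g,\theta_j)$ over the two models is therefore at least $\frac14\cdot v/(1296k^3)$.

Averaging over $\theta$ and summing over $j$ shows that some model has expected regret at least $v/(5184k^2)$. The bound follows because $k\le\max\{1,(mv)^{1/3}\}$.
\end{proof}

\begin{proof}[Proof of the upper bound in (a)]
If $mv\le16$, use the constant predictor $\pi_0$, whose regret is at most $v\le16^{2/3}(v/m^2)^{1/3}$. If $mv>16$ and $\pi_0\le1/2$, use $\hat g$ with $\hat\pi_0=\pi_0$. Theorem~\ref{thm:finite} suffices, since $B\le v$ and $\log(16+m\pi_0)\le\log(16+2mv)\le C(mv)^{1/3}$.

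In the remaining case, $mv>16$ and $\pi_1:=1-\pi_0\in[v,2v]$. For $\alpha\in(0,1)$, put
\[
\bar t_\alpha=\min\left\{1,\frac{\alpha\pi_1}{\pi_0(1-\alpha)}\right\}.
\]
Since $\Psi(\alpha)\ge0$, we have $\pi_0\tau_\alpha\le\alpha F(\tau_\alpha)\le\alpha(\pi_0\tau_\alpha+\pi_1)$, and so $\tau_\alpha\le\bar t_\alpha$. Also $F(\bar t_\alpha)\le\pi_0\bar t_\alpha+\pi_1\le\pi_1/(1-\alpha)$.

Let $\tilde\tau_\alpha$ be the largest maximizer of $\alpha F_m(t)-\pi_0t$ over $[0,\bar t_\alpha]$. The feasible sets grow with $\alpha$, so $\tilde\tau_\alpha$ is nondecreasing by the argument in Lemma~\ref{lem:pop}. Define the calibrator $\tilde g(t)=\inf\{\alpha\in(0,1):\tilde\tau_\alpha\ge t\}$, with $\inf\emptyset=1$. Its threshold is $\tilde\tau_\alpha$ for all but countably many $\alpha$.

Because $\tau_\alpha$ is feasible, $D_\alpha(\tilde\tau_\alpha)\le\alpha(\nu(\tilde\tau_\alpha)-\nu(\tau_\alpha))$. This gives two bounds:
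\[
D_\alpha(\tilde\tau_\alpha)\le\tfrac43S_\alpha,\qquad D_\alpha(\tilde\tau_\alpha)\le M(\tau_\alpha,\delta)+\delta F(\bar t_\alpha).
\]
Optimizing $\delta$ in the second yields $\E D_\alpha(\tilde\tau_\alpha)\le2\sqrt{\pi_1/(m(1-\alpha))}$. Let $\eta=1/(m\pi_1)\le1/16$. Use the first bound and \eqref{eq:trunc} for $\alpha\le1-\eta$, and the second for $\alpha>1-\eta$. Then
\[
\E\,\Reg(\tilde g)\le\frac43\left(\frac{9v^{1/3}}{m^{2/3}}+\frac{16\log(2mv)}m\right)+\frac8m\le C(v/m^2)^{1/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
By Lemma~\ref{lem:pop},
\[
\Big|\int\tilde g\dd F-\pi_0\Big|=\Big|\int(\tilde g-g^*)\dd F\Big|\le\sqrt{\Reg(\tilde g)}.
\]
The upper level sets of $\tilde g$ are intervals ending at $1$, so $|\int\tilde g\dd(F_m-F)|\le\kappa$. Hence $(\tilde\pi_0-\pi_0)^2\le2\Reg(\tilde g)+2\kappa^2$. Take expectations and use $\E\kappa^2\le1/m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

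\begin{proof}
The integral bound in Lemma~\ref{lem:ui} concerns only the law of $G$, so $L_\alpha<\infty$ almost everywhere in every model. Apply \eqref{eq:margin} with $h=4|\Delta|/\pi_0$:
\[
|\Delta|\,|T_\alpha-\tau_\alpha|\le\frac h4\,|F(T_\alpha)-u_\alpha|\le\frac{D_\alpha(T_\alpha)+L_\alpha h^2}4.
\]
Together with \eqref{eq:basic}, this gives $D_\alpha(T_\alpha)\le2S_\alpha+8L_\alpha\Delta^2/\pi_0^2$. Taking $h=2(\alpha^2/(nL_\alpha))^{1/3}$ in \eqref{eq:S} gives $\E S_\alpha\le3L_\alpha^{1/3}\alpha^{4/3}n^{-2/3}$. The bound now follows from Lemma~\ref{lem:pop}. The limit follows from Lemma~\ref{lem:local}, with uniform integrability supplied by Lemma~\ref{lem:ui}.
\end{proof}

\end{document}
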